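# How Many Permutations Does the Mean Conjugate Estimator Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tucci and Wang regularize a singular $m\times m$ sample covariance matrix by averaging its conjugates by all $m!$ permutation matrices under the Ewens measure with parameter $\theta$. We determine how far this average can be shortened. For $\theta\ge1$ and fixed $0<\varepsilon\le1/2$, the least number of weighted permutations that reproduces the estimator within a factor $1\pm\varepsilon$ in the semidefinite order, simultaneously for all positive semidefinite inputs, has order $\min\{\theta+m,m^2\}$. Thus $O(m)$ permutations suffice for the uniform measure and for $\theta$ proportional to $m$, while independent sampling needs at least order $m\log m$. If $1\le\theta=O(m)$ and $\varepsilon\ge m^{-1/2}$, the least number is $m/\varepsilon^2$ up to a power of $\log(2/\varepsilon)$. The upper bound is an existence result. It rests on a coupling of random permutations that has bounded discrepancy and retains the exponential moment bounds of independent samples.

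## 1. Introduction

Many procedures in statistics and signal processing require an invertible estimate of a covariance matrix. If a centered random vector in $\mathbb C^m$ is observed fewer than $m$ times, its sample covariance matrix $K$ is singular and has to be modified. The usual remedy is a linear combination of $K$ and the identity [10]. Marzetta, Tucci and Simon [12] proposed an average over Haar distributed projections instead.

Tucci and Wang [13] replaced the unitary matrices in that approach by permutation matrices. For $\sigma\in S_m$ let $M_\sigma$ be defined by $(M_\sigma y)_u=y_{\sigma(u)}$, and for a probability measure $\mu$ on $S_m$ put
$$K_\mu=\mathbb E_\mu(M_\sigma KM_\sigma^*).$$
Their *mean conjugate estimator* $K_\theta$ corresponds to the Ewens measure, which gives $\sigma$ a weight proportional to $\theta^{\#\mathrm{cycles}(\sigma)}$. The case $\theta=1$ is the uniform average studied by Viana [14]. The asymptotic analysis in [13] takes $\theta$ proportional to $m$.

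The estimator $K_\theta$ uses all $m!$ permutations. We ask how many are needed to produce its regularizing effect. Call $\mu$ an *$\varepsilon$-approximation* if
$$(1-\varepsilon)K_\theta\le K_\mu\le(1+\varepsilon)K_\theta\qquad\text{for every complex positive semidefinite }K.\tag{1.1}$$
Such a measure is chosen before the data are seen. It preserves every eigenvalue of $K_\theta$ up to a factor $1\pm\varepsilon$, and it approximates $K_\theta^{-1}$ whenever this inverse exists. Let $N(m,\theta,\varepsilon)$ be the smallest size of the support of an $\varepsilon$-approximation. We prove that for $m\ge4$, $\theta\ge1$ and $0<\varepsilon\le1/2$,
$$\frac1C\min\Big\{\theta+\frac m{\varepsilon^2},\,m^2\Big\}\le N(m,\theta,\varepsilon)\le C\min\{\theta+m,\,m^2\}\,\frac{\log^C(2/\varepsilon)}{\varepsilon^2},\tag{1.2}$$
where $C$ is an absolute constant.

The closest earlier work concerns *$\varepsilon$-randomizing channels*, which approximate the Haar average over the unitary group of $\mathbb C^d$ in the sense of (1.1). Hayden, Leung, Shor and Winter [9] showed that $O(\varepsilon^{-2}d\log d)$ Haar unitaries suffice. Aubrun [1] removed the logarithm for Haar unitaries, and proved that $O(\varepsilon^{-2}d\log^6d)$ independent samples suffice for any measure with the same average. The latter theorem covers uniform permutations acting on vectors with sum zero. For independent permutations at least one logarithm is unavoidable (Remark 4.3). The upper bound in (1.2) removes all logarithms of the dimension by using dependent permutations, and it holds for every $\theta\ge1$.

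In Section 2 we construct these permutations inside a conjugacy class. The basic step is a version of the Beck–Fiala rounding [5] that satisfies a Hölder type inequality. It is closely related to the work of Bansal [2], who combined Beck–Fiala rounding with Bernstein's inequality, and its eigenvalue count is in the spirit of Bansal and Garg [3].

In Section 3 we show that the permutations reproduce the first two moments of all bilinear statistics of the class. We use the division into light and heavy terms of Kahn and Szemerédi [7]. Related norm bounds for sparse tensors with independent entries are due to Zhou and Zhu [15, 16] and to Lucca and Pesenti [11]. Here the entries are dependent, and (1.1) calls for a two-sided estimate.

In Section 4 we return to the Ewens measure and prove both sides of (1.2). A variance formula used there is computed in Appendix A.

**Notation:** Throughout, $m\ge4$ and $[m]=\{1,\dots,m\}$. The letter $C$ denotes positive absolute constants, and $A\lesssim B$ means $A\le CB$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. The Euclidean norm is $\|\cdot\|$, the Hilbert–Schmidt norm is $\|\cdot\|_{HS}$, and $\mathbf 1$ is the all-one vector. We put $(m)_j=m(m-1)\cdots(m-j+1)$. A *cell* is a pair $e=(u,v)\in[m]^2$, and $e^T=(v,u)$. Two cells $e,e'$ are *unrelated* if $e'\notin\{e,e^T\}$. We identify a permutation $\sigma$ with its set of cells $(u,\sigma(u))$.

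## 2. Some Properties of Conjugacy Classes

### 2.1. Preliminaries

In Sections 2 and 3, $\mathcal C$ is a conjugacy class of $S_m$ with $\phi$ fixed points, and $\sigma$ is uniform on $\mathcal C$. Put $p_e=\mathbb P(e\in\sigma)$. Let $\omega_e=1$ for off-diagonal cells and $\omega_e=\phi$ for diagonal cells.

Write $k=m-\phi$ and let $\kappa$ be the number of 2-cycles. Then $p_e=\phi/m$ on the diagonal and $p_e=k/(m)_2$ elsewhere. Two distinct cells of a permutation form two loops, a 2-cycle, a loop and a disjoint arc, a path, or two disjoint arcs. By symmetry, a specified pair of each kind occurs with respective probability
$$\frac{\phi(\phi-1)}{(m)_2},\quad\frac{2\kappa}{(m)_2},\quad\frac{\phi k}{(m)_3},\quad\frac{k-2\kappa}{(m)_3},\quad\frac{k^2-3k+2\kappa}{(m)_4}.\tag{2.1}$$

Fix $\pi\in\mathcal C$ and write $\sigma=\tau\pi\tau^{-1}$ with $\tau$ uniform on $S_m$. We call $\tau(j)$ the *label* of the *position* $j$. The cells of $\sigma$ are $e_j(\tau)=(\tau(j),\tau(\pi(j)))$. Exchanging the labels of two positions changes at most four of them.

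The next lemma follows from the semigroup method of Carlen, Lieb and Loss [6], in the form given in [4]. We include the argument.

**Lemma 2.1.** *For all real numbers $t_e$,*
$$\log\mathbb E\exp\Big(\frac14\sum_{e\in\sigma}t_e\Big)\le\frac14\sum_ep_e\big(\exp(t_e)-1\big).$$

*Proof.* Summing over all transpositions $\rho$, define
$$\mathcal LF(\tau)=\sum_\rho\big(F(\rho\tau)-F(\tau)\big)=\sum_\rho\big(F(\tau\rho)-F(\tau)\big).$$
Let $F_j(\tau)=\exp(t_{e_j(\tau)})$, $F_{j,s}=\exp(s\mathcal L)F_j$ and $P_s=\prod_jF_{j,s}^{1/4}$. By the first expression for $\mathcal L$, the function $F_{j,s}$ depends only on $e_j(\tau)$. Hence for each $\rho$ at most four of the ratios $F_{j,s}(\tau\rho)/F_{j,s}(\tau)$ differ from 1. The arithmetic–geometric mean inequality gives
$$\frac d{ds}\mathbb EP_s=\sum_\rho\mathbb E\Big[\frac{P_s(\tau)}4\sum_j\Big(\frac{F_{j,s}(\tau\rho)}{F_{j,s}(\tau)}-1\Big)\Big]\ge\sum_\rho\mathbb E\big[P_s(\tau\rho)-P_s(\tau)\big]=0.$$
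Letting $s\to\infty$ yields $\mathbb EP_0\le\prod_j(\mathbb EF_j)^{1/4}$. Now use $\log x\le x-1$. ∎

### 2.2. A balanced coupling

We begin with a rounding lemma.

**Lemma 2.2.** *Let $b\in[0,1]^N$, and let $A$ be a real matrix whose $N$ columns have $\ell^1$ norm at most $t$, where $t>0$. There is a random $X\in\{0,1\}^N$ which always agrees with $b$ in the integer coordinates of $b$, always satisfies $\|A(X-b)\|_\infty\le2t$, and for which*
$$\mathbb E\prod_iF_i(X_i)^{1/2}\le\prod_iF_i(b_i)^{1/2}$$
*for all positive affine functions $F_i$ on $[0,1]$.*

*Proof.* Let $\mathcal X$ be the set of points of $\{0,1\}^N$ with the first two properties. Consider the finite convex combinations
$$\Phi(x)=\sum_\alpha w_\alpha\Phi_\alpha(x),\qquad\Phi_\alpha(x)=\prod_iF_{\alpha i}(x_i)^{1/2},$$
where the $F_{\alpha i}$ are positive and affine, with $F_{\alpha i}(b_i)=1$. It suffices to show that $\min_{\mathcal X}\Phi\le1$ for each such $\Phi$. Indeed, these functions then form a convex subset of $\mathbb R^{\mathcal X}$ disjoint from $(1,\infty)^{\mathcal X}$. A separating hyperplane gives a probability measure on $\mathcal X$ under which every $\Phi$ has mean at most 1.

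Fix $\delta>0$ and start at $x=b$. Suppose that $x$ has $r\ge1$ fractional coordinates. Call a row of $A$ *active* if its $\ell^1$ norm on these coordinates exceeds $2t$. There are fewer than $r/2$ active rows, so their common kernel $W\subset\mathbb R^r$ has dimension greater than $r/2$. Minimize $\Phi-\delta\|\cdot\|^2$ over the points of the cube that have the integer coordinates of $x$ and differ from $x$ by an element of $W$.

We claim that a minimizer has fewer than $r$ fractional coordinates. Otherwise the Hessian of $\Phi$ there is positive definite on $W$. In the $r$ fractional coordinates this Hessian is
$$\tfrac14(G-2\operatorname{diag}G),\qquad G=\sum_\alpha w_\alpha\Phi_\alpha\,g_\alpha g_\alpha^T,\qquad(g_\alpha)_i=F'_{\alpha i}/F_{\alpha i}.$$
Write $G=DRD$, where $D=(\operatorname{diag}G)^{1/2}$ and $R$ is positive semidefinite with diagonal entries at most 1. Then $v^TDRDv>2\|Dv\|^2$ for nonzero $v\in W$. So $D$ is injective on $W$, and $R$ has more than $r/2$ eigenvalues greater than 2. This contradicts $\operatorname{Tr}R\le r$.

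Move to a minimizer and repeat until all coordinates are integers. An entry of $Ax$ is constant while its row is active, and afterwards it changes by at most $2t$ in total. We end at $x\in\mathcal X$ with $\Phi(x)\le1+\delta N$. Since $\mathcal X$ is finite, we may let $\delta\to0$. ∎

**Theorem 2.3.** *For every $N$ there are random permutations $\sigma_1,\dots,\sigma_N\in\mathcal C$ with the following properties.*

1. *For every outcome and every cell $e$,*
$$\big|\#\{i:e\in\sigma_i\}-Np_e\big|\lesssim\omega_e.$$
*If $e$ is off-diagonal, then also*
$$\big|\#\{i:e,e^T\in\sigma_i\}-N\,\mathbb P(e,e^T\in\sigma)\big|\lesssim1.$$
2. *For all positive functions $F_i$ on $\mathcal C$,*
$$\mathbb E\prod_iF_i(\sigma_i)^{1/2}\le\prod_i\big(\mathbb EF_i(\sigma)\big)^{1/2}.$$

**Remark 2.4.** Each $\sigma_i$ is uniform on $\mathcal C$. To see this, take $F_i=1\pm\delta f$, take the other functions equal to 1, and let $\delta\to0$.

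*Proof of Theorem 2.3.* Let $\mathcal P_0=\{[m]\}$. Obtain $\mathcal P_{\ell+1}$ from $\mathcal P_\ell$ by splitting each block that is not a singleton into two halves whose sizes differ by at most one. For $\ell\le\lceil\log_2m\rceil$ the blocks of $\mathcal P_\ell$ have size comparable to $m_\ell=2^{-\ell}m$, and the last partition consists of singletons.

We reveal a labeling $\tau$ by binary decisions. At the start of stage $\ell$ we know which block of $\mathcal P_\ell$ contains the label of each position. We treat the blocks $V$ to be split in a fixed order. For the $|V|$ positions assigned to $V$, we reveal one at a time which half contains the label, taking the fixed points of $\pi$ first. Conditional expectations below refer to a uniform labeling consistent with the decisions made so far.

During stage $\ell$ we follow these totals, for $W,W'\in\mathcal P_{\ell+1}$:

- the number of off-diagonal cells of $\tau\pi\tau^{-1}$ in $W\times W'$;
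- the number of those cells that belong to 2-cycles;
- the number of fixed points in $W$.

Consider a decision about a position $j$ assigned to $V$, for which both outcomes are possible. Take a uniform labeling with the first outcome. Exchange the label of $j$ with that of a uniformly chosen undecided position whose label lies in the other half of $V$. The result is a uniform labeling with the second outcome.

This exchange changes the vector of totals by at most 16 in $\ell^1$ norm. It changes only totals involving a half of $V$, and after the first $\phi$ decisions for $V$ it changes no fixed point total. The same statements therefore hold for the difference between the two conditional expectations of the vector of totals.

We now build $N$ labelings $\tau_i$ together, making one decision for each of them in every round. The decisions are chosen by Lemma 2.2. Here $b_i$ is the conditional probability of the second outcome for $\tau_i$, and column $i$ of $A$ is the difference just described, or zero if the decision is forced. Put $\sigma_i=\tau_i\pi\tau_i^{-1}$. By Lemma 2.2, the product over $i$ of the square roots of the conditional expectations of $F_i$ is a supermartingale. This proves (2).

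In one round, the sum over $i$ of the conditional expectations of a total changes by at most 32. It does not change if the corresponding row of $A$ is zero. Over stage $\ell$ it therefore changes by $O(m_\ell)$ for an off-diagonal total, and by $O(\phi)$ for a fixed point total.

Throughout the stage, the conditional laws are invariant under permutations of the labels within blocks of $\mathcal P_{\ell+1}$. Hence the change in a total is shared equally among the cells it counts. An off-diagonal total counts no cells or $\gtrsim m_\ell^2$ cells, and a fixed point total counts $\gtrsim m_\ell$ cells. Each conditional count in (1) thus changes by $O(\omega_e/m_\ell)$ during the stage. Since $\sum_\ell1/m_\ell\lesssim1$, property (1) follows. ∎

## 3. Averaging over a Conjugacy Class

Call an integer $q\ge m$ *admissible* for $\mathcal C$ if $q=m$, or if $p_e\le2/q$ and $\mathbb P(e,e'\in\sigma)\le8/q^2$ for all unrelated off-diagonal cells $e,e'$. Let $\Omega$ be the set of all cells if $q=m$ and $\phi\ge1$, and the set of off-diagonal cells otherwise. In view of (2.1), an admissible $q$ always satisfies
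$$p_e\lesssim\frac{\omega_e}q,\qquad\mathbb P(e,e'\in\sigma)\lesssim\frac{\omega_e\omega_{e'}}{q^2}\qquad\text{for unrelated }e,e'\in\Omega.\tag{3.1}$$

For $x,y,g$ in the unit ball of $\mathbb C^m$, define the matrix $c=c(x,y,g)$ by $c_{uv}=x_uy_v$ for $u\ne v$, by $c_{uu}=g_u/\sqrt\phi$ if $(u,u)\in\Omega$, and by $c_e=0$ outside $\Omega$. Let $\mathcal T$ be the set of these matrices. For $c\in\mathcal T$,
$$\sum_e\omega_e|c_e|^2\le2,\qquad\sum_ep_e|c_e|^2\lesssim\frac1q.\tag{3.2}$$
Put $\zeta_c(\sigma)=\sum_{e\in\sigma}c_e-\sum_ep_ec_e$.

**Theorem 3.1.** *Let $q$ be admissible, let $\lambda\ge3$ be an integer and let $N=\lambda q$. There are $\sigma_1,\dots,\sigma_N\in\mathcal C$ such that, for all $c,c'\in\mathcal T$,*
$$\Big|\frac1N\sum_i\zeta_c(\sigma_i)\Big|\le\frac\delta{\sqrt q},\qquad\Big|\frac1N\sum_i\zeta_c(\sigma_i)\overline{\zeta_{c'}(\sigma_i)}-\mathbb E\,\zeta_c\overline{\zeta_{c'}}\Big|\le\frac\delta q,$$
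*where $\delta=C\lambda^{-1/2}\log^C\lambda$.*

**Remark 3.2.** We take the $\sigma_i$ from Theorem 2.3. Property (1) controls the squares of the large entries of $c$ and the products $c_e\bar c_{e^T}$. Property (2) controls the small entries and the products of unrelated large entries.

### 3.1. Nets and tests

Let $\mathcal N$ be a $1/2$-net of the unit ball of $\mathbb C^m$ that contains 0 and has at most $\exp(Cm)$ points. The ball lies in $2\operatorname{conv}\mathcal N$. Let $\mathcal N'$ consist of the vectors $(x+\gamma x')/2$ with $x,x'\in\mathcal N$ and $\gamma^4=1$. Let $\mathcal T_0$ consist of the matrices $c(x,y,g)$ with $x,y,g\in\mathcal N'$, so that $|\mathcal T_0|\le\exp(Cm)$.

The matrix $c(x,y,g)$ is the sum of a bilinear function of $(x,y)$ and a linear function of $g$. Take convex combinations, and then polarize in $x$, in $y$, in $g$ and between the two summands. This shows that it suffices to prove Theorem 3.1 for $c=c'\in\mathcal T_0$, at the cost of an absolute factor.

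A *test* is a tuple $(f_1,\dots,f_N)$ of real functions on $\mathcal C$, together with a *cost* $H\ge1$. In the course of the proof we specify a countable, nonrandom list of tests with $\sum\exp(-H)\lesssim1$. Let $Y$ be the least number, at least 1, such that every test on the list satisfies
$$\sum_if_i(\sigma_i)\le\sum_i\log\mathbb E\exp f_i(\sigma)+YH.\tag{3.3}$$
Theorem 2.3(2) and Markov's inequality give, for $t\ge2$,
$$\mathbb P(Y>t)\le\sum\exp(-tH/2)\lesssim\exp(-t/2).$$
We write $A\lessapprox B$ for $A\le C(Y\log\lambda)^CB$.

Let $\hat r$ be the largest integer power of 2 not exceeding $|r|$, with $\hat0=0$. For an off-diagonal cell $e=(u,v)$ put $(\alpha_e,\beta_e)=(\hat x_u,\hat y_v)$. For $e=(u,u)\in\Omega$ put $(\alpha_e,\beta_e)=(\hat g_u,\widehat{\phi^{-1/2}})$, and outside $\Omega$ let both be zero. With $d_e=\alpha_e\beta_e$, we have for every $\sigma\in\mathcal C$
$$d_e\le|c_e|\le4d_e,\qquad\sum_{e\in\sigma}\alpha_e^2\le2,\qquad\sum_{e\in\sigma}\beta_e^2\le2.\tag{3.4}$$

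A *level* is an integer power of 2 in $[q^{-1/2},1]$. For a level $\xi$ we always write
$$L=q\xi^2,\qquad\Lambda=1+\log L.$$
Given $a\in[0,\infty)^N$, the *$\xi$-profile* of $(a,x,y,g)$ records the locations and rounded values $\hat r$ of all coordinates $r$ with $\hat r\ge\xi$. Its cost is
$$H_\xi=\sum_{\hat r\ge\xi}\log(\lambda q^2\hat r^4)+\frac4{q\xi^4}+\Lambda,$$
where the sum is over the recorded coordinates.

There are $N+3m\le2\lambda q$ coordinates. Summing over all profiles at level $\xi$ gives
$$\sum\exp(-H_\xi)\le\Big(1+\frac2{\lambda q^2\xi^4}\Big)^{2\lambda q}\exp\Big(-\frac4{q\xi^4}-\Lambda\Big)\le\frac1L.$$
Since $\sum_\xi1/L\lesssim1$, we may put a bounded number of tests of cost $H_\xi$ on our list for each profile. Moreover, for fixed $(a,x,y,g)$,
$$\sum_\xi\frac{\xi^2H_\xi}\Lambda\lesssim(1+\|a\|^2)\log\lambda.\tag{3.5}$$
Indeed, $\log(\lambda q^2\hat r^4)=\log\lambda+2\log L+4\log(\hat r/\xi)$, so a coordinate $r$ contributes $O(|r|^2\log\lambda)$. The other terms contribute at most $\sum_\xi(4/L+\xi^2)\lesssim1$.

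### 3.2. Heavy pairs

Put $w_{ie}=\hat a_id_e$. Call $(i,e)$ *heavy* for $a$ if $d_e\le\hat a_i$ and $w_{ie}\ge1/q$.

**Lemma 3.3.** *For all $a\in[0,\infty)^N$ and $c\in\mathcal T$,*
$$\sum_{(i,e)\ \mathrm{heavy},\ e\in\sigma_i}w_{ie}\lessapprox1+\|a\|^2.$$

*Proof.* For a heavy pair let $\xi=\min\{\hat a_i,\alpha_e,\beta_e\}$. Suppose that $w_{ie}>\xi^2$. Since $w_{ie}\le\hat a_i^2$, the minimum is $\alpha_e$ or $\beta_e$. In the first case $\alpha_e<\hat a_i\beta_e$, so $w_{ie}\le\hat a_i^2\beta_e^2$. In the second case $w_{ie}\le\hat a_i^2\alpha_e^2$. By (3.4), these pairs contribute at most $4\|a\|^2$.

For the other heavy pairs $1/q\le w_{ie}\le\xi^2$, so $\xi$ is a level. Let $E_\xi$ be the set of such pairs at level $\xi$. The $\xi$-profile determines $E_\xi$ and the values $w_{ie}$ on it. We use the test
$$f_i(\sigma)=\frac\Lambda{4\xi^2}\sum_{e\in\sigma:\,(i,e)\in E_\xi}w_{ie}.$$
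For $0\le s\le1$ we have $\exp(\Lambda s)-1\le\Lambda s+s^2\exp\Lambda\le\Lambda s+3Ls^2$. Lemma 2.1, inequality (3.3) and $w_{ie}\le qw_{ie}^2$ now give
$$\sum_{(i,e)\in E_\xi,\ e\in\sigma_i}w_{ie}\le4q\sum_{(i,e)\in E_\xi}p_ew_{ie}^2+\frac{4Y\xi^2H_\xi}\Lambda.$$
The sets $E_\xi$ are disjoint. Sum over $\xi$ and use (3.2) and (3.5). ∎

### 3.3. Small cells

Call a cell *big* if $d_e\ge q^{-1/2}$, and *small* otherwise. Write
$$\zeta_c=s+b,\qquad b(\sigma)=\sum_{e\in\sigma\ \mathrm{big}}c_e.$$

**Lemma 3.4.** *For all $c\in\mathcal T_0$ and all $I\subset[N]$ with $|I|=q$, we have $\sum_{i\in I}|s(\sigma_i)|^2\lessapprox1$.*

*Proof.* By (3.2), $|\mathbb Eb|\le\sqrt q\sum_ep_e|c_e|^2\lesssim q^{-1/2}$. We may therefore replace $s$ by $s_0=s+\mathbb Eb$, the centered sum over the small cells. It suffices to bound $|\sum_{i\in I}v_is_0(\sigma_i)|$ for $v$ in a $1/2$-net of the unit ball of $\mathbb C^I$. There are at most $\exp(Cq\log\lambda)$ choices of $(c,I,v)$.

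Put $a_i=\max\{|v_i|,2q^{-1/2}\}$ on $I$ and $a_i=0$ elsewhere. Then $\|a\|^2\le5$, and $d_e\le\hat a_i$ for $i\in I$ and $e$ small. The heavy pairs contribute $\lessapprox1$ to the uncentered sum by Lemma 3.3. They contribute $\lesssim q\sum_{i,e}p_ew_{ie}^2\lesssim1$ to its mean.

The remaining pairs with $i\in I$ and $e$ small satisfy $|v_ic_e|\le8/q$. Let $Z_i(\sigma)$ be the sum of $v_ic_e$ over these cells $e\in\sigma$. We use the tests $f_i=(q/32)\operatorname{Re}(\gamma Z_i)$, for $\gamma^4=1$, with cost $Cq\log\lambda$. Since $\exp t-1\le t+t^2$ for $|t|\le1$, Lemma 2.1 and (3.2) give
$$\sum_i\log\mathbb E\exp f_i\le\sum_i\mathbb Ef_i+Cq.$$
By (3.3), $|\sum_i(Z_i(\sigma_i)-\mathbb EZ_i)|\lesssim Y\log\lambda$. ∎

### 3.4. Big cells

Expand $|b|^2=D+W$. Here $D$ collects the terms $c_e\bar c_{e'}$ with $e'\in\{e,e^T\}$, and $W$ collects those with $e,e'$ unrelated. Theorem 2.3(1) and (3.2) give
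$$\Big|\sum_iD(\sigma_i)-N\,\mathbb ED\Big|\lesssim1,\qquad\sum_i\sum_{e\in\sigma_i}|c_e|^2\lesssim\lambda.\tag{3.6}$$
Define
$$B=\frac{\sqrt\lambda}q,\qquad\psi(t)=\min\Big\{|t|,\frac{t^2}B\Big\}.$$
The function $\psi$ increases with $|t|$, and $\psi(t_1+\dots+t_k)\le k^2\sum_j\psi(t_j)$.

**Lemma 3.5.** *For all $c\in\mathcal T$,*
$$\sum_i|b(\sigma_i)|^2\lessapprox\lambda,\qquad\sum_i\psi(W(\sigma_i))\lessapprox\sqrt\lambda.$$

*Proof.* Let $S_i$ be the sum of $d_e$ over the big cells of $\sigma_i$. We may assume that the vector $S$ is nonzero. Take $a=\sqrt\lambda\,S/\|S\|$. For a big cell $e$, either $(i,e)$ is heavy or $w_{ie}\le d_e^2$. By Lemma 3.3 and (3.6),
$$\sqrt\lambda\,\|S\|=\sum_ia_iS_i\lessapprox\lambda.$$
Thus $\|S\|^2\lessapprox\lambda$, which proves the first assertion.

For a level $\xi$, let $\nu_\xi(\sigma)$ be the number of cells of $\sigma$ with $d_e\ge\xi$, and let $Q_\xi(\sigma)$ be the sum of their values $d_e$. Let $X_\xi(\sigma)$ be the sum of $d_ed_{e'}$ over ordered pairs of unrelated cells of $\sigma$ with $d_e\ge d_{e'}=\xi$. Then
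$$|W|\le32\sum_\xi X_\xi,\qquad X_\xi\le\xi\,\nu_\xi Q_\xi.$$
Since $\alpha_e,\beta_e\le1$, these functions are determined by the $\xi$-profile of $(0,x,y,g)$. Put $J=16(1+\log\lambda)$. We split $X_\xi$ according to three cases.

*Case 1: $Q_\xi>\sqrt\lambda\,\xi$.* Take $a=S/\sqrt\lambda$, so that $\|a\|^2\lessapprox1$. If this case holds for $\sigma_i$, then $\xi\le\hat a_i$, so every pair $(i,e')$ with $d_{e'}=\xi$ is heavy. Also
$$X_\xi(\sigma_i)\le2\sqrt\lambda\sum_{e'\in\sigma_i:\ d_{e'}=\xi}w_{ie'}.$$
By Lemma 3.3, the total over $i$ and $\xi$ in this case is $\lessapprox\sqrt\lambda$.

*Case 2: $Q_\xi\le\sqrt\lambda\,\xi$ and $\nu_\xi>J$.* Here $X_\xi\le\sqrt\lambda\,\xi^2\nu_\xi$. By (3.2), $\mathbb E\nu_\xi\lesssim1/L$, so Lemma 2.1 gives $\mathbb E\exp(\Lambda\nu_\xi/4)\lesssim1$. The test $f_i=(\Lambda/8)\nu_\xi1_{\{\nu_\xi>J\}}$ therefore satisfies
$$\mathbb E\exp f_i\le1+C\exp(-\Lambda J/8)\le1+\frac C{\lambda L^2}.$$
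By (3.3),
$$\sum_{i:\ \nu_\xi(\sigma_i)>J}\xi^2\nu_\xi(\sigma_i)\lesssim\frac1L+\frac{Y\xi^2H_\xi}\Lambda.$$
By (3.5), the total in this case is also $\lessapprox\sqrt\lambda$.

*Case 3: $Q_\xi\le\sqrt\lambda\,\xi$ and $\nu_\xi\le J$.* Let $X'_\xi$ be $X_\xi$ times the indicator of this case. Then $X'_\xi\le R:=\sqrt\lambda\,J\xi^2$, and $X'_\xi$ has at most $J^2$ terms. From (3.1), (3.2) and the Cauchy–Schwarz inequality,
$$\mathbb EX'_\xi\lesssim\frac1{q^2}\Big(\sum_{d_e\ge\xi}\omega_ed_e\Big)^2\lesssim\frac1{qL},\qquad\mathbb E(X'_\xi)^2\lesssim\frac{J^2}{q^2}.$$
Let $0\le U\le R$ be determined by the profile, and let $t>0$. Since $\exp(tU/R)\le1+\exp(t)U/R$, the test $f_i=tU/R$ gives
$$\sum_iU(\sigma_i)\le\frac{\exp(t)N\,\mathbb EU+YRH_\xi}t.\tag{3.7}$$
We use one such test for each profile.

If $L>\lambda^2$, take $U=X'_\xi$ and $t=\Lambda/2$. The right side of (3.7) is
$$\lesssim\lambda L^{-1/2}+Y\sqrt\lambda\,J\xi^2H_\xi/\Lambda.$$
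By (3.5), the sum over these levels is $\lessapprox\sqrt\lambda$.

If $L\le\lambda^2$, take $U=\psi(X'_\xi)$ and $t=1$. Now $N\,\mathbb EU\le N\,\mathbb E(X'_\xi)^2/B\lesssim\sqrt\lambda\,J^2$ and $\Lambda\lesssim\log\lambda$. Hence (3.7) and (3.5) give $\sum_i\psi(X'_\xi(\sigma_i))\lessapprox\sqrt\lambda$. There are only $O(\log\lambda)$ such levels.

We have bounded $|W|$ by a sum of $O(\log\lambda)$ terms, each satisfying the second assertion. The stated properties of $\psi$ finish the proof. ∎

### 3.5. Proof of Theorem 3.1

Fix $c\in\mathcal T_0$. Let $G$ be one of the three functions
$$|\zeta_c|^2-D,\qquad q^{-1/2}\operatorname{Re}\zeta_c,\qquad q^{-1/2}\operatorname{Im}\zeta_c.$$
We first show that
$$\sum_i\psi(G(\sigma_i))\lessapprox\sqrt\lambda.\tag{3.8}$$
Let $\rho^2\lessapprox1$ be the bound in Lemma 3.4. Splitting $[N]$ into $\lambda$ sets gives $\sum_i|s(\sigma_i)|^2\le\lambda\rho^2$. With Lemma 3.5, this yields $\sum_i|\zeta_c(\sigma_i)|^2\lessapprox\lambda$. The last two choices of $G$ satisfy $\psi(G)\le|\zeta_c|^2/\sqrt\lambda$, so (3.8) holds for them.

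For the first choice, $|G|\le Z+|W|$ with $Z=|s|(|s|+2|b|)$. The set $I=\{i:|s(\sigma_i)|>\rho/\sqrt q\}$ has fewer than $q$ elements. Hence
$$\sum_{i\in I}Z(\sigma_i)\le\rho^2+2\rho\Big(\sum_i|b(\sigma_i)|^2\Big)^{1/2}\lessapprox\sqrt\lambda,$$
while
$$\sum_{i\notin I}\frac{Z(\sigma_i)^2}B\le\frac{\rho^2}{\sqrt\lambda}\sum_i\big(|s(\sigma_i)|+2|b(\sigma_i)|\big)^2\lessapprox\sqrt\lambda.$$
Together with Lemma 3.5, this proves (3.8).

Each $\sigma_i$ is uniform and $Y$ has an exponential tail. Taking expectations in (3.8) therefore gives $N\,\mathbb E\psi(G)\lessapprox\sqrt\lambda$.

Put $G_1=G1_{\{|G|\le B\}}$. Then $|G-G_1|\le\psi(G)$ and $G_1^2\le B\psi(G)$. Our last tests are $f_i=\pm G_1/B$, with cost $Cm$. They give
$$\Big|\sum_iG_1(\sigma_i)-N\,\mathbb EG_1\Big|\le N\,\mathbb E\psi(G)+CYBm\lessapprox\sqrt\lambda.$$
By (3.8) and its expectation, the same bound holds with $G$ in place of $G_1$. Add the first estimate in (3.6) to the bound for $|\zeta_c|^2-D$, and divide by $N=\lambda q$. Finally choose an outcome with $Y\le C$. This proves both estimates for all $c=c'\in\mathcal T_0$, as required. ∎

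## 4. The Mean Conjugate Estimator with Few Permutations

Write $T=\theta+m-1$ and $\eta=\theta-1$. For $x,y\in\mathbb C^m$ put $z_{x,y}(\sigma)=\sum_ux_uy_{\sigma(u)}$. It is enough to check (1.1) on matrices of rank one, so (1.1) is equivalent to
$$(1-\varepsilon)\mathbb E_\theta|z_{x,y}|^2\le\mathbb E_\mu|z_{x,y}|^2\le(1+\varepsilon)\mathbb E_\theta|z_{x,y}|^2\qquad\text{for all }x,y.\tag{4.1}$$
Call a vector *centered* if its coordinates sum to zero. For centered $x,y$ and scalars $a,b$,
$$z_{x+a\mathbf 1,\,y+b\mathbf 1}=z_{x,y}+mab.\tag{4.2}$$
In Appendix A we show that for centered $x,y$, with $h_u=x_uy_u$,
$$(T-1)\operatorname{Var}_\theta z_{x,y}=\|x\|^2\|y\|^2+\frac{\eta m}T\|h\|^2+\frac{\eta^2}{T^2}\Big|\sum_uh_u\Big|^2+\frac\eta T\Big|\sum_ux_u\bar y_u\Big|^2.\tag{4.3}$$
All four terms are nonnegative when $\theta\ge1$.

### 4.1. The upper bound

**Theorem 4.1.** *For $m\ge4$, $\theta\ge1$ and $0<\varepsilon\le1/2$,*
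$$N(m,\theta,\varepsilon)\le C\min\{\theta+m,m^2\}\,\varepsilon^{-2}\log^C(2/\varepsilon).$$
*This bound is attained by a measure supported in at most four conjugacy classes.*

**Remark 4.2.** If $\theta=1$ and $K\mathbf 1=0$, then $K_\theta$ acts on $\mathbf 1^\perp$ as the scalar $\operatorname{Tr}(K)/(m-1)$. We obtain an $\varepsilon$-randomizing channel in dimension $d=m-1$ made of $O(d)$ weighted permutations for fixed $\varepsilon$. This is the order that Haar unitaries achieve in [1].

**Remark 4.3.** Taking coordinate vectors in (4.1) shows that every $v\ne1$ must occur as $\sigma(1)$ on the support of $\mu$. Under the Ewens measure each of these values has probability $1/T$. By the coupon collector estimate, as in [1], independent samples need at least order $T\log m$ draws to succeed with probability $1/2$, even if they are reweighted afterwards.

*Proof of Theorem 4.1.* The one-cell and two-cell probabilities in Section 2.1 are affine functions of $(\phi,\phi^2,\kappa)\in\mathbb R^3$. By Carathéodory's theorem, some mixture of at most four uniform class measures has the same such probabilities as the Ewens measure. Denote its classes by $\mathcal C_j$, its weights by $w_j>0$, and the numbers of fixed points by $\phi_j$. The mixture has the same first and second moments of every $z_{x,y}$ as the Ewens measure.

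We will replace the uniform measure on each $\mathcal C_j$ by the empirical measure $\mu_j$ from Theorem 3.1, for an admissible $q_j$ and a common $\lambda$. Put $\mu=\sum_jw_j\mu_j$.

By (4.2) and scaling, it suffices to compare the moments $\mathbb E|t+z|^2$, where $t\in\mathbb C$ and $z=z_{x,y}$ with $x,y$ centered unit vectors. Let $\mathbb E_j$ be the uniform expectation on $\mathcal C_j$, and put $\zeta_j=z-\mathbb E_jz$. We claim that there are $v_j\ge0$ with
$$|\mathbb E_{\mu_j}\zeta_j|\le\delta\sqrt{v_j},\qquad\big|\mathbb E_{\mu_j}|\zeta_j|^2-\mathbb E_j|\zeta_j|^2\big|\le\delta v_j,\qquad\sum_jw_jv_j\lesssim\operatorname{Var}_\theta z.\tag{4.4}$$
The class of the identity needs one permutation and has $v_j=0$. Consider the other classes.

Suppose first that $\theta<m$. Take $q_j=m$. On $\mathcal C_j$, the function $\zeta_j/(1+\phi_j\|h\|^2)^{1/2}$ equals $\zeta_c$ for some $c\in\mathcal T$. So we may take $v_j=(1+\phi_j\|h\|^2)/m$. We have $\sum_jw_j\phi_j=m\theta/T$, $\|h\|\le1$ and $m\le T\le2m$. By (4.3),
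$$\sum_jw_jv_j\le\frac1m\Big(2+\frac{\eta m}T\|h\|^2\Big)\le4\operatorname{Var}_\theta z.$$

Suppose next that $\theta\ge m$. Take $q_j=\max\{m,\lceil w_jT\rceil\}$. By (A.1), unrelated off-diagonal cells satisfy
$$\mathbb P_j(e\in\sigma)\le\frac1{w_jT},\qquad\mathbb P_j(e,e'\in\sigma)\le\frac1{w_jT(T-1)}\le\frac2{(w_jT)^2}.$$
If $q_j>m$, then $q_j\le2w_jT$. Thus $q_j$ is admissible. A permutation other than the identity moves at least two points, so the first inequality also gives $w_jT\le m(m-1)/2$. Hence $q_j\le\min\{\theta+m,m^2\}$. Now write
$$z=\sum_uh_u+\sum_{u:\ \sigma(u)\ne u}\big(x_uy_{\sigma(u)}-h_u\big).$$
This gives $\zeta_j=\zeta_c-\sqrt m\,\|h\|\,\zeta_{c'}$ with $c=c(x,y,0)$ and $c'=c(h/\|h\|,\mathbf 1/\sqrt m,0)$. The second term is absent if $h=0$. We may take $v_j=(1+\sqrt m\,\|h\|)^2/q_j$. Since $w_j/q_j\le1/T$ and $\eta/T\ge1/3$, formula (4.3) gives
$$\sum_jw_jv_j\le\frac{8(1+m\|h\|^2)}T\le24\operatorname{Var}_\theta z.$$
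This proves (4.4).

Expanding around $t+\mathbb E_jz$, we obtain
$$\big|\mathbb E_{\mu_j}|t+z|^2-\mathbb E_j|t+z|^2\big|\le2\delta\,|t+\mathbb E_jz|\sqrt{v_j}+\delta v_j\le\delta\big(\mathbb E_j|t+z|^2+2v_j\big).$$
After summing with the weights $w_j$, the error is at most $C\delta\,\mathbb E_\theta|t+z|^2$. Choose $\lambda$ of order $\varepsilon^{-2}\log^C(2/\varepsilon)$ so that $C\delta\le\varepsilon$. Then (4.1) holds, and $\mu$ has at most $4\lambda\min\{\theta+m,m^2\}$ atoms. ∎

### 4.2. The lower bound

**Theorem 4.4.** *For $m\ge4$, $\theta\ge1$ and $0<\varepsilon\le1/2$,*
$$N(m,\theta,\varepsilon)\gtrsim\min\{\theta+m\varepsilon^{-2},\,m^2\}.$$

**Remark 4.5.** The Ewens measure concentrates on the identity as $\theta\to\infty$, yet the number of permutations needed grows to order $m^2$. The reason is that (1.1) must reproduce the small eigenvalues that the estimator creates. Letting $\varepsilon\to0$ also shows that an exact representation needs at least order $m^2$ permutations for every $\theta\ge1$.

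*Proof of Theorem 4.4.* Let $\mu$ be an $\varepsilon$-approximation with $N$ atoms. Coordinate vectors in (4.1) give
$$\frac1{2T}\le\mathbb P_\mu(e\in\sigma)\le\frac3{2T}\qquad\text{for off-diagonal }e.\tag{4.5}$$
By (4.2), we may add any constant to $z_{x,y}$ in (4.1). Minimizing over this constant gives, for all $x,y$,
$$|\operatorname{Var}_\mu z_{x,y}-\operatorname{Var}_\theta z_{x,y}|\le\varepsilon\operatorname{Var}_\theta z_{x,y}.\tag{4.6}$$
Let $y$ have independent coordinates, uniform on the unit circle. Its centered version has squared norm at most $m$ and coordinates of modulus at most 2. So (4.3) gives, for every such $y$ and every $x$,
$$\operatorname{Var}_\theta z_{x,y}\lesssim\frac mT\|x\|^2.\tag{4.7}$$

We first prove $N\gtrsim\min\{T,m^2\}$. Let $k(\sigma)$ be the number of points moved by $\sigma$. By (4.5), $\bar k:=\mathbb E_\mu k\asymp m^2/T$. We have $m-k=\mathbb E_yz_{\bar y,y}$, so convexity of the variance, (4.6) and (4.7) give $\operatorname{Var}_\mu k\lesssim m^2/T$. Thus $\mathbb E_\mu k^2\lesssim\bar k(\bar k+1)$. For a suitable $k_0\asymp\bar k+1$, it follows that
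$$\mathbb E_\mu\big[k1_{\{k\le k_0\}}\big]\ge\bar k-\frac{\mathbb E_\mu k^2}{k_0}\ge\frac{\bar k}2.$$
The atoms with $k\le k_0$ cover at most $Nk_0$ off-diagonal cells. By (4.5), $\bar k/2\le3Nk_0/(2T)$. Hence $N\gtrsim m^2/(\bar k+1)\gtrsim\min\{T,m^2\}$.

We next prove $N\gtrsim\min\{m\varepsilon^{-2},m^2\}$. Let $\Gamma_\mu$ and $\Gamma_\theta$ be the covariance matrices of the $m^2$ indicators $1_{\{e\in\sigma\}}$, and put $\Delta=\Gamma_\mu-\Gamma_\theta$. Define the Hermitian $m\times m$ matrix
$$\Delta(y)_{uu'}=\sum_{v,v'}\Delta_{(u,v),(u',v')}\,y_v\bar y_{v'}.$$
By (4.6) and (4.7), its operator norm is $\lesssim\varepsilon m/T$. The constant 1 and the variables $y_v\bar y_{v'}$ with $v\ne v'$ are orthonormal. Therefore
$$\sum_{u,u'}\sum_{v\ne v'}\Delta_{(u,v),(u',v')}^2\le\mathbb E_y\|\Delta(y)\|_{HS}^2\lesssim\frac{\varepsilon^2m^3}{T^2}.\tag{4.8}$$

Now restrict to off-diagonal cells, and let $\Gamma$ be the resulting principal submatrix of $\Gamma_\mu$. By (A.1), an entry of $\Gamma_\theta$ is $O(T^{-2})$ for unrelated cells and $O(T^{-1})$ otherwise. The same bounds hold for the entries of $\Gamma$ with $v=v'$, by (4.5) and because distinct cells in one column exclude each other. As $T\ge m$, these bounds and (4.8) give
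$$\|\Gamma\|_{HS}\lesssim\frac{\varepsilon m^{3/2}+m}T.$$
On the other hand, $\operatorname{Tr}\Gamma\gtrsim m^2/T$ by (4.5), and $\Gamma$ has rank at most $N$. Thus
$$N\ge\frac{(\operatorname{Tr}\Gamma)^2}{\|\Gamma\|_{HS}^2}\gtrsim\min\{m\varepsilon^{-2},m^2\}.$$
The two lower bounds together prove the theorem. ∎

### 4.3. Comments

For fixed $\varepsilon$, Theorems 4.1 and 4.4 determine the order of $N(m,\theta,\varepsilon)$ uniformly in $m$ and $\theta\ge1$. The dependence on $\varepsilon$ is not completely settled. For $\theta=O(m)$ and $\varepsilon\ge m^{-1/2}$ the bounds differ by a power of $\log(2/\varepsilon)$, and outside this range they can differ by a power of $\varepsilon$. We have not treated $\theta<1$.

The construction uses a separation argument and a nonconvex minimization, so it does not give an efficient algorithm. It would be interesting to find explicit permutations of the same number. The same question can also be asked for the hybrid inverse estimator of [13], which is nonlinear in $K$ and is not covered by our method.

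## Appendix A. Computing $\operatorname{Var}_\theta z_{x,y}$

The one-point and two-point probabilities of the Ewens measure [8] are computed in the proof of [13, Theorem 3.1]. For $u\ne u'$ and $v\ne v'$ they are
$$\begin{aligned}\mathbb P_\theta(\sigma(u)=v)&=\frac{1+\eta1_{\{u=v\}}}T,\\ \mathbb P_\theta(\sigma(u)=v,\ \sigma(u')=v')&=\frac{(1+\eta1_{\{u=v\}})(1+\eta1_{\{u'=v'\}})+\eta1_{\{v=u',\,v'=u\}}}{T(T-1)}.\end{aligned}\tag{A.1}$$
Let $x,y$ be centered, and put $z=z_{x,y}$, $s=\sum_uh_u$ and $s'=\sum_ux_u\bar y_u$. Then $\mathbb E_\theta z=\eta s/T$. In the expansion of $\mathbb E_\theta|z|^2$, the terms with $u=u'$ contribute
$$\frac{\|x\|^2\|y\|^2+\eta\|h\|^2}T.$$
For the other terms we use $\sum_{u'\ne u}\bar x_{u'}=-\bar x_u$ and the same identity for $y$. They contribute
$$\frac{\|x\|^2\|y\|^2+2\eta\|h\|^2+\eta^2(|s|^2-\|h\|^2)+\eta(|s'|^2-\|h\|^2)}{T(T-1)}.$$
Adding the two expressions and using $T-\eta=m$, we find
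$$\mathbb E_\theta|z|^2=\frac{\|x\|^2\|y\|^2}{T-1}+\frac{\eta m\|h\|^2+\eta^2|s|^2+\eta|s'|^2}{T(T-1)}.$$
Subtracting $\eta^2|s|^2/T^2$ gives (4.3).
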